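# Recovering light-tailed excitatory weights from the critical line of a neural network model with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse problem is studied for the mean-field equation of the noisy Boolean neural network of Huepe and Aldana-González. The connection weights are independent with a common probability density, and the data are the critical noise values $\eta_c(K)$ for all large connectivities $K$. It is shown that a nonnegative weight with all exponential moments finite is determined by these numbers, up to scale, among all nonnegative weights with a density. Neither the sign hypothesis nor the tail hypothesis can be dropped. For every fraction of inhibitory links in $(0,1/2)$, an infinite-dimensional family of bounded weights shares one critical line. For every $0<\gamma<1$, so do two non-proportional nonnegative weights with $\mathbf Ee^{c^\gamma}<\infty$. If the critical amplitudes are also given, a signed weight with positive mean and one finite exponential moment is determined, up to scale, among weights with a density, positive mean and finite variance.

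**Running title:** Recovering the weights from the critical line.

## 1. Introduction

Random threshold networks are among the simplest systems in which order competes with noise. Their phase diagrams can often be computed from the statistics of the connections [13, 15]. Huepe and Aldana-González [8] did so for a network in which each element follows a weighted majority of $K$ others and errs with probability $\eta$. They expressed the critical noise $\eta_c(K)$ through the Fourier transform of the weight density, and plotted it against $K$ for two choices of weights. The two curves are different.

We ask whether this is always the case: does the *critical line* $K\mapsto\eta_c(K)$ determine the distribution of the weights? Multiplying all weights by a positive constant does not change the dynamics, so their scale cannot be recovered.

We have not found this question in the literature. Reconstruction methods for binary networks, such as [4], use correlations between individual elements. For nonnegative weights, knowing $\eta_c(K)$ amounts to knowing the expected total influence of a random threshold function. Lower bounds of order $\sqrt K$ on that influence are proved in [3].

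The closest uniqueness results concern random walks. Kwaśnicki [9] showed that a nondegenerate walk is determined by the laws of its positive parts. Zhou [17] and Larsen [10] gave conditions under which a walk on $\mathbb Z$ is determined by its return probabilities; see also [2]. Our first step, a localization near the maximum of the characteristic function, is as in [17]. Here, however, it yields only one relation between two unknown functions. The main work is to show that this relation is rigid for light-tailed nonnegative weights.

Section 2 recalls the model. Section 3 examines large connectivities and states the results. Uniqueness is proved in section 4, the examples of non-uniqueness are built in section 5, and section 6 concludes.

## 2. Definition of the model

Each element $\sigma_i=\pm1$ is linked to $K$ randomly chosen elements, with weights that are independent copies of a random variable $c$. At each time step it takes the value $\operatorname{Sign}\sum_jc_{ij}\sigma_{i_j}$ with probability $1-\eta$, and the opposite value otherwise. **All weights in this paper have a probability density.** Two weights $c,\tilde c$ are *equivalent* if $\tilde c$ has the law of $\alpha c$ for some $\alpha>0$. Quantities belonging to $\tilde c$ carry a tilde.

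Our starting point is the equation derived in [8] for the mean activity of an infinite network,

$$s(t+1)=(1-2\eta)\,\mathbf E\operatorname{Sign}\sum_{j=1}^Kc_j\sigma_j=2(1-2\eta)\big(a_1s(t)+a_3s(t)^3+\cdots\big),\tag{1}$$

where the $\sigma_j$ are independent signs of mean $s(t)$. Write

$$\varphi(\lambda)=\mathbf Ee^{i\lambda c}=g(\lambda)+ih(\lambda),\qquad \Phi(\lambda)=\int_0^\lambda\frac{h(u)}u\,du=\mathbf E\operatorname{Si}(\lambda c),$$

where $g=\mathbf E\cos\lambda c$, $h=\mathbf E\sin\lambda c$, and Si is the sine integral. Fourier inversion gives the improper integrals [8]

$$a_1(K)=\frac K\pi\int_0^\infty g^{K-1}\,d\Phi,\qquad a_3(K)=-\frac1\pi\binom K3\int_0^\infty g^{K-3}h^2\,d\Phi .\tag{2}$$

The critical noise and the critical amplitude are

$$\eta_c(K)=\frac12\Big(1-\frac1{2a_1}\Big),\qquad A(K)=\frac{2a_1}{\sqrt{|a_3|}} .\tag{3}$$

When $2a_1>1$, the state $s=0$ loses stability at $\eta_c$. If also $a_3<0$, the branch born there is $|s|\sim A\sqrt{\eta_c-\eta}$. Knowing $\eta_c(K)$ is the same as knowing $a_1(K)$. For $c\ge0$, differentiating (1) at $s=0$ gives, with fair signs,

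$$2a_1(K)=K\,\mathbf P\big(|\sigma_2c_2+\dots+\sigma_Kc_K|<c_1\big).\tag{4}$$

## 3. Large connectivity and statement of the results

Only small $\lambda$ matters in (2). Precisely, for each $\delta>0$ there is $q<1$ such that

$$\int_\delta^\infty g^nh^m\,\frac{d\lambda}\lambda=O(q^n),\qquad m=1,3.\tag{5}$$

To see this, split the density into a bounded part and a part of mass at most $1/2$, so that $g=g_1+g_2$ with $g_1\in L^2$. The function $g_2^nh^m$ is the sine transform of a measure of total variation at most $2^{-n}$. Since Si is bounded, it contributes $O(2^{-n})$. For the rest we use $|g^n-g_2^n|\le n|g_1|\max(|g|,\frac12)^{n-1}$, together with $\sup_{\lambda\ge\delta}|g|<1$ and $\int_\delta^\infty|g_1|\,d\lambda/\lambda<\infty$.

Let $m_k=\mathbf Ec^k$. If $m_1>0$ and $m_2<\infty$, then (5) and Laplace's method show that $a_3<0$ for large $K$ and that

$$2a_1(K)\sim m_1\sqrt{2K/(\pi m_2)} .\tag{6}$$

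When all moments exist, the next order multiplies the right side by

$$1+\frac1K\Big(\frac18+\frac{m_4}{8m_2^2}-\frac{m_3}{6m_1m_2}\Big).$$

For weights uniform on $[0,1]$ and $K=11$ this gives $\eta_c\approx0.2838$, the value found in [8].

Each order of the expansion supplies one number but brings in two new moments. The critical line therefore seems to carry only half of the information needed. Our main result is that, for light-tailed excitatory weights, it carries all of it.

**Theorem 1.** *Let $c,\tilde c\ge0$ have densities, and let $\mathbf Ee^{tc}<\infty$ for every $t$. If $\tilde\eta_c(K)=\eta_c(K)$ for all sufficiently large $K$, then $c$ and $\tilde c$ are equivalent.*

No moment of $\tilde c$ is assumed finite. Both the sign condition and the tail condition on $c$ matter.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is an infinite-dimensional family of pairwise inequivalent bounded weights, with densities, positive means and $\mathbf P(c<0)=\varepsilon$, that have the same $a_1(K)$ for every $K$.*

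**Theorem 3.** *For every $\gamma\in(0,1)$ there are two inequivalent nonnegative weights, with densities and $\mathbf Ee^{c^\gamma}<\infty$, that have the same $a_1(K)$ for every $K$.*

For signed weights, the amplitude supplies the missing information.

**Theorem 4.** *Let $c,\tilde c$ have densities, positive means and finite variances, and let $\mathbf Ee^{t|c|}<\infty$ for some $t>0$. If they have the same $\eta_c(K)$ and $A(K)$ for all sufficiently large $K$, they are equivalent.*

## 4. Analytic solution

### 4.1 The curve determined by the critical line

Let $c,\tilde c$ have positive means, finite variances, and the same $a_1(K)$ for large $K$. On a short interval $[0,\delta]$, the functions $g,\tilde g$ are positive and strictly decreasing, while $\Phi,\tilde\Phi$ have positive continuous derivatives.

Let $\mu$ be the image of $d\Phi|_{[0,\delta]}$ under $g$, minus the corresponding measure for $\tilde c$. By (2) and (5), $\int t^nd\mu=O(q^n)$ for some $q<1$. The Cauchy transform $\int(w-t)^{-1}d\mu(t)$ therefore extends analytically to $|w|>q$, and by Stieltjes inversion $\mu$ vanishes on $(q,1]$. Thus $\Phi\circ g^{-1}=\tilde\Phi\circ\tilde g^{-1}$ near $1$. By parity, on a neighborhood of $\lambda=0$,

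$$\tilde g=G(\tilde\Phi),\qquad G:=g\circ\Phi^{-1}.\tag{7}$$

So the critical line determines the initial arc of the plane curve $(\Phi,g)$. What remains unknown is its parametrization.

If the amplitudes also agree, so do the coefficients $a_3(K)$ for large $K$. The same argument applied to $h^2d\Phi$ gives $\tilde h=h\circ\psi$ near $0$, where $\psi=\Phi^{-1}\circ\tilde\Phi$. Differentiating $\tilde\Phi=\Phi\circ\psi$ then yields $\psi'/\psi=1/\lambda$. Hence $\tilde\varphi(\lambda)=\varphi(\alpha\lambda)$ near $0$ for some $\alpha>0$. If $|c|$ has an exponential moment, then $\tilde c$ has the moments of $\alpha c$, and these determine its law. This proves Theorem 4.

For the rest of this section we assume the hypotheses of Theorem 1.

### 4.2 The tail of the second distribution

We show in three steps that $\tilde c$ also has all exponential moments.

**Finite variance.** Let $Q(X;l)=\sup_x\mathbf P(x\le X\le x+l)$. The inequalities of Esseen and of Kolmogorov–Rogozin [7, 14] state that, for i.i.d. $X_j$ and an absolute constant $C$,

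$$Q(X;l)\le Cl\int_0^{1/l}|\mathbf Ee^{i\lambda X}|\,d\lambda,\qquad Q\Big(\sum_{j=1}^nX_j;l\Big)\le\frac C{\sqrt{n(1-Q(X_1;l))}} .$$

Put $S_n=\sum_{j=1}^n\sigma_j\tilde c_j$ with fair signs, and suppose $\mathbf E\tilde c^2=\infty$. By Fatou's lemma, $(1-\tilde g)/\lambda^2\to\infty$ as $\lambda\to0$. The first inequality then gives $\sqrt n\,\mathbf P(|S_n|\le x)\to0$ for each $x>0$.

An interval of length $2x$ misses one of the half-lines $(x,\infty)$ and $(-\infty,-x)$. So the second inequality gives

$$\sqrt n\,\mathbf P(|S_n|\le x)\le C\sqrt2\;\mathbf P(\tilde c>x)^{-1/2}.$$

The right side is integrable against the law of $\tilde c$, because $\int_0^1u^{-1/2}du<\infty$. Dominated convergence and (4) give $\tilde a_1(K)=o(\sqrt K)$, which contradicts (6) for $c$. So $\tilde c$ has finite variance, and (7) holds.

**One exponential moment.** We use Lewy's device [11] of continuing a boundary relation by a complex differential equation. The function $G$ is even and analytic near $0$, with $G(0)=1$. Since $i\tilde h=\tilde\varphi-\tilde g$, equation (7) shows that $U=\tilde\Phi$ satisfies, for small real $z$,

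$$U(z)=-i\int_0^1\big[\tilde\varphi(tz)-G(U(tz))\big]\frac{dt}t .\tag{8}$$

Because $\tilde c\ge0$, the function $\tilde\varphi$ is continuous on the closed upper half-plane and analytic inside it, with $|\tilde\varphi(z)-1|\le\tilde m_1|z|$.

Consider the functions $U$ that are continuous on the closed upper half-disc of radius $r$, analytic inside, and satisfy $|U|\le2\tilde m_1|z|$. We have $G(u)-1=O(u^2)$ and $G'(u)=O(u)$. For small $r$, the right side of (8) is therefore a contraction of this set in the norm $\sup|U/z|$. The same is true for continuous functions on $[-r,r]$, so the fixed point equals $\tilde\Phi$ there.

By Schwarz reflection $\tilde\Phi$ is analytic at $0$, and so is $\tilde\varphi=G(\tilde\Phi)+iz\tilde\Phi'$. By [12, Theorem 7.1.1], the number $y^*=\sup\{y:\mathbf Ee^{y\tilde c}<\infty\}$ is then positive and, if finite, is a singular point of $y\mapsto\mathbf Ee^{y\tilde c}$.

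**All exponential moments.** Define

$$\Lambda(y)=g(iy)=\mathbf E\cosh yc,\qquad L(y)=\mathbf Ee^{-yc},\qquad V(y)=-i\Phi(iy),$$

so that $yV'=\Lambda-L$. The function $V$ is an increasing analytic diffeomorphism of $\mathbb R$. Put $\omega=V^{-1}\circ\tilde V$. Analytic continuation of (7) gives $\tilde\Lambda=\Lambda\circ\omega$ on $(0,y^*)$, and hence

$$\frac{y\,\omega'}{\omega}=\frac{\Lambda(\omega)-\tilde L(y)}{\Lambda(\omega)-L(\omega)} .\tag{9}$$

Suppose $y^*<\infty$. The function $\omega$ is positive and increasing, and the right side of (9) is at most $\Lambda(\omega)/(\Lambda(\omega)-1)$. So $\omega$ has a finite limit at $y^*$. Equation (9) is analytic for $y,\omega>0$, so $\omega$ continues analytically past $y^*$. So does $\mathbf Ee^{y\tilde c}=2\Lambda(\omega)-\tilde L(y)$, a contradiction. Therefore $y^*=\infty$.

### 4.3 A common parametrization

The maps $F=(\Phi,g)$ and $\tilde F=(\tilde\Phi,\tilde g)$ are now entire curves in $\mathbb C^2$. Near $0$ both parametrize the graph of $G$. We claim that there are an entire map $\Gamma:\mathbb C\to\mathbb C^2$ and entire functions $p,\tilde p$ such that

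$$F=\Gamma\circ p,\qquad\tilde F=\Gamma\circ\tilde p,\qquad p(0)=\tilde p(0).\tag{10}$$

The argument is a standard use of uniformization; compare [1, 6].

Call a *branch* an injective holomorphic germ $(\mathbb C,0)\to\mathbb C^2$, taken up to conformal change of parameter. Every nonconstant holomorphic germ factors through a unique branch. With the parameters as charts, each connected component of the set of branches is a Riemann surface, the analytic configuration of Weierstrass [16]. Sending a branch to its center is a nonconstant holomorphic map into $\mathbb C^2$.

Sending $z$ to the branch of $F$ at $z$ defines a holomorphic map from $\mathbb C$ into one component $\Sigma$. The curve $\tilde F$ has the same branch at $0$, so it defines a map into the same $\Sigma$. Lift both maps to the universal cover of $\Sigma$, with the same value at $0$, and call the lifts $p,\tilde p$.

The cover is not the disc, by Liouville's theorem. It is not the sphere, since it carries the nonconstant center map $\Gamma$. Hence it is $\mathbb C$, which proves (10).

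### 4.4 Computing the reparametrization

The following statement is the core of the proof.

**Lemma 1.** *Let $c\ge0$ have all exponential moments. If $(\Phi,g)=\Gamma\circ p$ with $\Gamma$ and $p$ entire, then $p$ is affine.*

*Proof.* We have $|g(z)|\le\Lambda(|\operatorname{Im}z|)$. Since $c\ge0$, we also have $|\varphi|\le1$ on the upper half-plane, and so

$$|h(z)\mp ig(z)|\le1\qquad\text{for }\pm\operatorname{Im}z\ge0.\tag{11}$$

Wherever $|g|>1$ it follows that $h=z\Phi'\ne0$, and hence $p'\neq0$. Fix $y_0>0$ with $\Lambda(y_0)=2$. We will locate all solutions of $p(\zeta)=p(iy)$ for $y\ge y_0$.

*Step 1: the solutions move asymptotically along rays.* A solution satisfies $g(\zeta)=\Lambda(y)$, so $|\operatorname{Im}\zeta|\ge y$ and $p'(\zeta)\ne0$. It therefore continues uniquely, for nearby $y$, to a curve $\zeta(y)$ that stays in one half-plane. Differentiating $\Phi(\zeta(y))=\Phi(iy)$ gives $y\zeta'/\zeta=h(iy)/h(\zeta)$. By (11),

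$$\Big|\frac{y\zeta'}\zeta\mp1\Big|\le\frac4{\Lambda(y)}\qquad\text{for }\pm\operatorname{Im}\zeta>0 .$$

The curve cannot escape to infinity at finite $y$, so it exists on all of $[y_0,\infty)$.

Since $\log\Lambda$ is convex and increasing, $\int_y^\infty dt/(t\Lambda(t))=O(1/(y\Lambda(y)))$. A curve in the lower half-plane would thus satisfy $\zeta=O(1/y)$, contradicting $|\zeta|\ge y$. So every curve lies in the upper half-plane and has the form

$$\zeta(y)=iy\,\alpha\exp O\Big(\frac1{y\Lambda(y)}\Big),\tag{12}$$

with an implied constant that is the same for all curves. From $\operatorname{Im}\zeta\ge y$ we get $\operatorname{Re}\alpha\ge1$.

*Step 2: only the curve $\zeta=iy$ has $\alpha=1$.* If $\alpha=1$, then $|\zeta-iy|\le B/\Lambda(y)$ for a constant $B$. As in Borel's growth lemma, there are arbitrarily large $y$ with

$$\Lambda\big(y+\Lambda(y)^{-1/2}\big)\le2\Lambda(y).$$

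Otherwise, iterating $y\mapsto y+\Lambda(y)^{-1/2}$ would make $\Lambda$ unbounded on a bounded interval.

For such $y$ we have $|g|\le2\Lambda(y)$ on the disc of radius $\Lambda(y)^{-1/2}$ about $iy$. By Schwarz's lemma, $g=\Lambda(y)+O(\Lambda(y)^{1/2})$ on the concentric disc of radius $2B/\Lambda(y)$. There (11) gives $\Phi'=h/z=(1+o(1))\Lambda(y)/y$. This has positive real part, so $\Phi$ is injective on the smaller disc. Hence $\zeta(y)=iy$, first for this $y$ and then, by uniqueness of continuation, for all $y$.

*Step 3: the other solutions stay away.* All other curves have $|\alpha|>1$. Only finitely many have $|\alpha|\le2$, because by (12) their starting points form a bounded set of zeros of $p-p(iy_0)$. So there is $\rho>1$ such that, for all large $y$,

$$iy\text{ is the only solution of }p(z)=p(iy)\text{ in }|z|<\rho y.\tag{13}$$

Since $\Phi$ is odd and $g$ is even, $p(-z)$ also satisfies the hypothesis of the lemma. After decreasing $\rho$, statement (13) therefore holds with $-iy$ in place of $iy$ as well.

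*Step 4: $p$ is affine.* On $|z|<\rho$, the functions

$$f_y(z)=\frac{p(yz)-p(-iy)}{p(iy)-p(-iy)}$$

take the value $0$ only at $-i$ and the value $1$ only at $i$. By Montel's theorem they form a normal family on the disc with these two points removed. No sequence of them tends to $\infty$: if $|f_y|>1$ on a small circle around $-i$, Rouché's theorem puts a zero of $f_y-1$ inside that circle.

The family is thus bounded on a circle $|z|=\rho'$ with $1<\rho'<\rho$. Writing $M(r)=\max_{|z|=r}|p|$, we get $M(\rho'y)\le CM(y)$ for all large $y$. Hence $p$ is a polynomial. All roots of $p(z)=p(iy)$ then have modulus $(1+o(1))y$, and $iy$ is a simple root. By (13), the degree is one. ∎

Applying the lemma to both factorizations in (10) gives $\tilde F(z)=F(\alpha z)$, where $\alpha=\tilde m_1/m_1>0$. Since $\varphi=g+iz\Phi'$, we obtain $\tilde\varphi(z)=\varphi(\alpha z)$. This proves Theorem 1.

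## 5. Examples of non-uniqueness

### 5.1 Networks with inhibitory links

By (2), weights for which $g$ is one fixed function of $\Phi$, with a fixed value of $\Phi(\infty)$, share their critical line. We construct many such weights.

**A family of characteristic functions.** Let $X>0$ be bounded, with density $f\le2$, and put

$$\Phi_f(\lambda)=\mathbf E\operatorname{Si}(\lambda X),\qquad T_f=1-(2\Phi_f/\pi)^2 .$$

We claim that $T_f$ is the characteristic function of an even, compactly supported density $\rho_f$.

Let $k_u$ be the principal value distribution $\mathbf 1_{|x|<u}/x$, whose Fourier transform is $2i\operatorname{Si}(u\lambda)$. Then $1-4\pi^{-2}\operatorname{Si}(u\lambda)\operatorname{Si}(v\lambda)$ is the transform of $\delta_0+\pi^{-2}k_u*k_v$. This transform is square integrable, so the distribution is a function. It is even and vanishes for $|x|>u+v$. For $u\le v$, partial fractions give

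$$x\,(k_u*k_v)(x)=\begin{cases}\log\dfrac{x+u}{|x-u|},&0<x<v-u,\\[3mm]\log\dfrac{uv}{|x-u|\,|x-v|},&v-u<x<v+u.\end{cases}$$

Both expressions are nonnegative, the second because $|x-v|\le u$ and $|x-u|\le v$. Averaging over independent copies $u,v$ of $X$ proves the claim.

Next, the product formula for the cosine shows that

$$\cos^2\Big(\frac\pi2\sqrt{1-T}\Big)=T^2\prod_{j\ge1}\Big(1-\frac{1-T}{(2j+1)^2}\Big)^2=\sum_{n\ge2}b_nT^n,$$

with $b_n\ge0$ and $\sum b_n=1$. Hence $\cos^2\Phi_f$ is the characteristic function of $\sum b_n\rho_f^{*n}$.

Minkowski's inequality gives $\|T_f\|_2\le C\,\mathbf EX^{-1/2}$, which is bounded because $f\le2$. The densities $\rho_f^{*n}$ with $n\ge2$ are therefore bounded by an absolute constant, and the series converges uniformly in $x$ and $f$.

**Choice of $f$.** Let $\beta=1-2\varepsilon$. Choose $1<\kappa<\min(2,1/\beta)$, and $\ell$ with $\kappa(1-e^{-\ell})>1$. Let $\mathcal F$ be the set of probability densities $f$ on $[0,R+\ell]$ such that $f=e^{-x}$ on $[0,R]$ and $f\le\kappa e^{-x}$ throughout. This is an infinite-dimensional convex set. For $f\in\mathcal F$,

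$$\Phi_f=\arctan\lambda+\Delta,\qquad\Delta(\lambda)=\int_R^\infty\frac{\mathbf P(X>x)-e^{-x}}x\,\sin\lambda x\,dx .$$

Thus $2i\Delta$ is the transform of a function whose $L^1$ and $L^\infty$ norms are $O(e^{-R}/R)$. The same then holds for $e^{2i\Delta}-1$. Now

$$\cos^2\Phi_f=\frac1{1+\lambda^2}+\frac12\operatorname{Re}\Big[\frac{1+i\lambda}{1-i\lambda}\big(e^{2i\Delta}-1\big)\Big],$$

and $(1+i\lambda)/(1-i\lambda)$ is the transform of a finite measure. Therefore, uniformly in $x$ and $f$,

$$\sum_nb_n\rho_f^{*n}(x)=\tfrac12e^{-|x|}+O(e^{-R}/R).$$

Since $\beta\kappa<1$, we can fix $R$ and then $n_0$ so that

$$\sum_{n\le n_0}b_n\rho_f^{*n}(x)\ge\tfrac12\beta\kappa e^{-|x|}\qquad\text{for }|x|\le R+\ell,\ f\in\mathcal F .$$

**The weights.** It follows that

$$P_f(x)=\frac{\sum_{n\le n_0}b_n\rho_f^{*n}(x)}{\sum_{n\le n_0}b_n}+\frac\beta2\operatorname{Sign}(x)f(|x|)$$

is a compactly supported probability density. Its mean is $\beta\,\mathbf EX>0$, and its mass on the negative axis is $(1-\beta)/2=\varepsilon$. It has $\Phi=\beta\Phi_f$ and $g=\Pi(\Phi_f)$, for a polynomial $\Pi$ that does not depend on $f$. By (2),

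$$a_1(K)=\frac{K\beta}\pi\int_0^{\pi/2}\Pi(u)^{K-1}du$$

for every $f\in\mathcal F$.

If two members are equivalent, their odd parts are rescalings of each other. Both densities $f$ equal $e^{-x}$ near $0$, so the scale factor is $1$ and the members coincide. This proves Theorem 2.

### 5.2 Excitatory networks with stretched exponential tails

If $g$ vanishes along part of the curve $(\Phi,g)$, we can place small bumps there and slide them without changing $a_1$. The difficulty is to reparametrize the new curve so that it comes from a density on $[0,\infty)$. We do this with the implicit function theorem.

**Function spaces.** Put $\nu=1/\gamma-1$, $N_j=j!^{\nu}$ and $M_j=j!^{1+\nu}$. Let $\mathcal A$ be the Dales–Davie Banach algebra [5] of real smooth functions on $J=[-3,3]$ with

$$\|f\|=\sum_{j\ge0}\sup_J|f^{(j)}|/M_j<\infty .$$

Let $\mathcal A_n$ consist of those whose derivatives of order less than $n$ vanish at $0$.

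Call $f$ *regular* if $|f^{(j)}|\le C^{j+1}j!^{1+\nu/2}$ for some $C$. This Gevrey class contains bump functions and is closed under products and composition. Call a smooth $f$ on $[-4,4]$ *admissible* if, for some $C$ and all $j$,

$$|f^{(j)}(\lambda)|\le C(j+1)^CM_j\qquad\text{and}\qquad|f^{(j)}(\lambda)|\le(C/|\lambda|)^{C(j+1)}j!^{1+\nu/2}.\tag{14}$$

Derivatives of admissible functions are admissible. So is $f/\lambda=\int_0^1f'(t\lambda)dt$ when $f(0)=0$: use the integral for the first bound and Leibniz's rule for the second.

If $f$ has no zero, then $1/f$ is admissible too, by induction on $j$ in Leibniz's rule for $f\cdot(1/f)=1$. For the first bound, write it as $|f^{(j)}|/j!\le CN_{j+r}$ for a fixed $r$, and use

$$\sum_{0<i<j}N_{i+r}N_{j-i+r}/N_{j+r}\to0\qquad(j\to\infty).$$

This holds because the terms are log-convex in $i$, symmetric under $i\mapsto j-i$, and $O(j^{-\nu i})$ for fixed $i$. For the second bound, $i!(j-i)!\le j!$ suffices.

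**Lemma 2.** *Let $f$ be admissible and $n$ large enough. Then*

$$\|\omega\cdot f(\mathrm{id}+\theta)\|\le C'\|\omega\|\qquad\text{for }\theta,\omega\in\mathcal A_n,\ \|\theta\|\le\tfrac12,$$

*where $C'$ depends only on $f$ and $n$. If $f$ is regular, any $n\ge1$ will do.*

*Proof.* Put $\psi=\mathrm{id}+\theta$ and $\Theta(t)=(\theta(\lambda+t)-\theta(\lambda))/t$. The formal Taylor series of $\omega\cdot f(\psi)$ at $\lambda$ is

$$\sum_{j\ge0}\frac{f^{(j)}(\psi(\lambda))}{j!}\,t^j\,(1+\Theta(t))^j\,\omega(\lambda+t).$$

For $S\subset J$ and a series $H=\sum H_i(\lambda)t^i$, let $|H|_j=\sum_i\sup_S|H_i|\,N_j/N_{i+j}$. This norm is submultiplicative because $(N_j)$ is log-convex. So the $j$-th term contributes to the norm of $\omega\cdot f(\psi)$ on $S$ at most

$$M_j^{-1}\sup_S|f^{(j)}(\psi)|\;(1+|\Theta|_j)^j\,|\omega|_j.\tag{15}$$

The term $j=0$ is $O(\|\omega\|)$. Fix $0<\kappa\le\nu$ with $\kappa C<\nu/2$, where $C$ is the constant in (14). For each $j\ge1$ we split $J$ into two sets.

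On $S=\{|\lambda|\ge j^{-\kappa}\}$ we use $|\psi|\ge|\lambda|/2$, $|\Theta|_j\le\|\theta\|$ and $|\omega|_j\le\|\omega\|$. By the second bound in (14), expression (15) is at most

$$(2Cj^\kappa)^{C(j+1)}j!^{-\nu/2}(3/2)^j\|\omega\|,$$

which is summable in $j$. For regular $f$ this argument works on all of $J$.

On $S=\{|\lambda|\le j^{-\kappa}\}$, the Taylor coefficients of $\omega$ of order $i<n$ are $O(|\lambda|^{n-i}\|\omega\|)$, and $N_j/N_{i+j}\le j^{-\kappa i}$. For $i\ge n$ we have $N_iN_j/N_{i+j}=O(j^{-\nu n})$. Hence $|\omega|_j=O(j^{-\kappa n}\|\omega\|)$.

Likewise $|\Theta|_j=O(j^{-\kappa(n-1)})$, since $N_{i+1}N_j/N_{i+j}=O(j^{-\nu(n-1)})$ for $i\ge n-1$. For large $n$, the first bound in (14) therefore makes (15) of order $j^{C-\kappa n}\|\omega\|$, which is summable. ∎

Apply the lemma to $f'$ and $f''$ and use Taylor's formula. It follows that $\theta\mapsto f(\mathrm{id}+\theta)-f$ is a $C^1$ map from a ball in $\mathcal A_n$ into $\mathcal A_n$. Its derivative at $0$ is multiplication by $f'$.

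**The unperturbed density.** Let $B\not\equiv0$ be real and even, with a regular Fourier transform supported in $(-\frac12,\frac12)$. Put

$$P_1(x)=\int_x^\infty uB(u)^2du,\qquad W(x)=\big[(1+|x|^\gamma)e^{-|x|^\gamma}\big]^{1/\gamma},\qquad P_0=P_1*W .$$

Both factors are even, positive and decreasing in $|x|$, and hence so is $P_0$. The transform $\hat P_1$ is regular and supported in $(-1,1)$. The $j$-th absolute moments of $P_1$ and $W$ are at most $C^{j+1}j!^{1+\nu/2}$ and $C(j+1)^CM_j$ respectively. Also, $P_0\ge\text{const}\cdot W$ and $\int e^{|x|^\gamma}P_0<\infty$.

Define $g_0,h_0,\Phi_0$ from the restriction of $P_0$ to $[0,\infty)$; we normalize at the end. Then $g_0=\frac12\hat P_1\hat W$ is supported in $(-1,1)$. Moreover $\Phi_0'(0)>0$, and for $\lambda\neq0$

$$\Phi_0'(\lambda)=\lambda^{-2}\int_0^\infty(-P_0'(x))(1-\cos\lambda x)\,dx>0 .$$

The functions $g_0$ and $h_0$ are admissible. The moment estimates give the first bound in (14). For the second, rotating the contour shows that $\hat W$ is bounded and analytic on $|\arg(\pm\lambda)|<\pi/4$. Hence

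$$\|\lambda^jg_0^{(j)}\|_{L^2}\le C^{j+1}j!^{1+\nu/2}.$$

The function $h_0$ is the Hilbert transform of $g_0$. That transform is an $L^2$ isometry and commutes with $\lambda^j\partial_\lambda^j$, so $h_0$ obeys the same estimate. Sobolev's inequality on $[\lambda,2\lambda]$ now gives the second bound.

Thus $g_0',g_0'',\Phi_0',\Phi_0''$ and $1/\Phi_0'$ are admissible. We fix $n$ so that Lemma 2 applies to all five.

**Perturbing the density.** Let $\delta\in\mathcal A$ be even and vanish for $|\lambda|\ge5/2$. Extended by zero, it is the cosine transform on $[0,\infty)$ of $P_\delta(x)=\frac2\pi\int_0^\infty\delta(\lambda)\cos\lambda x\,d\lambda$. Integration by parts and Stirling's formula give

$$|P_\delta(x)|\le C\|\delta\|\inf_jM_jx^{-j}\le C'\|\delta\|\,W(x)\le C''\|\delta\|\,P_0(x).\tag{16}$$

Adding $P_\delta$ to $P_0$ adds to $\Phi_0$ the odd function

$$\mathcal H\delta(\lambda)=\int_0^1h_\delta(t\lambda)\frac{dt}t,\qquad h_\delta(\lambda)=\frac1\pi\,\mathrm{pv}\!\int\frac{\delta(u)}{\lambda-u}\,du .$$

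For $j\ge1$ we have $\sup_J|(\mathcal H\delta)^{(j)}|\le\sup_J|h_\delta^{(j)}|/j$. Splitting the principal value at $|\lambda-u|=M_j/M_{j+1}$ yields

$$\frac{\sup_J|(\mathcal H\delta)^{(j)}|}{M_j}\le\frac{C\log(j+1)}j\Big(\frac{\sup|\delta^{(j)}|}{M_j}+\frac{\sup|\delta^{(j+1)}|}{M_{j+1}}\Big).$$

By the Arzelà–Ascoli theorem, $\mathcal H$ is a compact operator into $\mathcal A$.

**The equation for the parametrization.** Let $\Xi$ be even, regular and supported in $(-2,2)$. We look for an odd $\theta\in\mathcal A_n$ such that, with $\psi=\mathrm{id}+\theta$ and $g=(g_0+\Xi)\circ\psi$,

$$\Phi_0\circ\psi-\Phi_0-\mathcal H(g-g_0)=0\qquad\text{on }J.\tag{17}$$

Suppose that (17) holds and that $\|\theta\|$ and $\|g-g_0\|$ are small. By (16), the function $P=P_0+P_{g-g_0}$ lies between $P_0/2$ and $3P_0/2$. Its mass on $[0,\infty)$ is $g_0(0)+\Xi(0)$, its cosine transform is $g$ extended by zero, and it has $\Phi=\Phi_0\circ\psi$ on $J$. Consequently

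$$\int_0^\infty g^{K-1}d\Phi=\int_0^2(g_0+\Xi)^{K-1}d\Phi_0\qquad(K\ge2).\tag{18}$$

The linearization of (17) at $(\theta,\Xi)=(0,0)$ is

$$\mathcal L(\theta,\Xi)=\Phi_0'\theta-\mathcal H(g_0'\theta+\Xi).$$

Multiplication by $\Phi_0'$ is an automorphism of the odd part of $\mathcal A_n$, which has finite codimension in the odd part of $\mathcal A$. Since $\mathcal H$ is compact, $\mathcal L(\cdot,0)$ is Fredholm.

Its cokernel can be removed using functions $\Xi$ supported in $(-1,1)$. Let $f\in\mathcal A$ be odd. For regular even $\delta$ supported in $\frac13<|\lambda|<\frac23$, the odd Taylor coefficients of $\mathcal H\delta$ at $0$ are nonzero multiples of the independent functionals $\int\delta(u)u^{-2k}du$, $k\geq1$. We can therefore choose such a $\delta$ with $f+\mathcal H\delta\in\mathcal A_n$. Then

$$\theta=(f+\mathcal H\delta)/\Phi_0',\qquad\Xi=\delta-g_0'\theta$$

satisfy $\mathcal L(\theta,\Xi)=f$. By mollification, this $\Xi$ is a limit in $\mathcal A$ of even regular functions supported in $(-1,1)$. The cokernel has finite dimension, so there are finitely many such functions $\Xi_1,\dots,\Xi_d$ for which

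$$(\theta,\xi)\mapsto\mathcal L\Big(\theta,\sum_{k=1}^d\xi_k\Xi_k\Big)\tag{19}$$

is onto the odd part of $\mathcal A$. Its kernel has finite dimension.

**Sliding the bumps.** Take a narrow regular bump $b$ and put

$$B_\tau(\lambda)=\sum_{i=0}^db\big(|\Phi_0(\lambda)|-\tau_i\big).$$

Here $\tau$ ranges over a small cube in $\mathbb R^{d+1}$, chosen so that the $d+1$ translates of $b$ have disjoint supports in $(\Phi_0(1),\Phi_0(2))$. The functions $B_\tau$ and their $\tau$-derivatives are regular with uniform constants, because $\Phi_0$ is regular on $[1,2]$.

Insert $\Xi=\sum\xi_k\Xi_k+\epsilon B_\tau$ into (17), and apply the implicit function theorem on a complement of the kernel of (19). After shrinking the cube and fixing a small $\epsilon>0$, we obtain small solutions $(\theta(\tau),\xi(\tau))$ that depend continuously on $\tau$.

A continuous map from a cube in $\mathbb R^{d+1}$ to $\mathbb R^d$ cannot be injective. So $\xi(\tau)=\xi(\tau')$ for some $\tau\ne\tau'$. The two corresponding functions $P$ have the same mass, and for both of them the right side of (18) equals

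$$\int_0^1\Big(g_0+\sum_k\xi_k\Xi_k\Big)^{K-1}d\Phi_0+(d+1)\int_{\mathbb R}(\epsilon b(v))^{K-1}dv .$$

After normalization they are probability densities on $[0,\infty)$ with the same $a_1(K)$ for $K\ge2$. Both have $a_1(1)=1/2$, and both have $\mathbf Ee^{c^\gamma}<\infty$ because $P\le3P_0/2$.

Rescaling a weight only reparametrizes its curve $(\Phi,g)$. The two curves have their bumps in different places, so the weights are inequivalent. This proves Theorem 3.

## 6. Conclusions

For nonnegative weights with a density and all exponential moments, the critical noise values at large connectivities determine the weights up to scale. Through (1), they then determine the whole mean-field dynamics at every connectivity and noise level. In particular, the critical line computed in [8] for uniform weights belongs to no inequivalent nonnegative density. An arbitrarily small fraction of inhibitory links can destroy this uniqueness, and under the hypotheses of Theorem 4 the critical amplitude restores it.

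For nonnegative densities with $\mathbf Ee^{c^\gamma}<\infty$, uniqueness holds when $\gamma>1$ and fails when $\gamma<1$. We have not settled the borderline case, in which only some exponential moments are finite, nor the case of weights without a density. Our arguments also use exact data, and give no estimate of how well finitely many approximate values of $\eta_c$ constrain the weights.
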